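# Fair Inputs and Fair Outputs Beyond Optimality: The Exact Price of Compatibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision system may be asked to collect equally costly information from everyone (fair privacy), to collect nothing superfluous (need-to-know), and to be equally accurate for everyone (fair accuracy). Rastegarpanah, Crovella and Gummadi characterized the datasets on which an *optimal* classifier can do all three using *one common feature set*. They left open the case of other privacy costs, and the question of how much optimality must be given up. We answer both. We characterize compatibility for every cost vector, every optimality tolerance $\varepsilon$, and every need-to-know margin $\delta$. For a common feature set we obtain an exact formula for the necessary loss, with a threshold at $\varepsilon=\delta$. Above the threshold, every consistently labeled dataset with $m$ labels is compatible, provided $\delta<1-1/m$. At or below it, the feature set must have logarithmic size, and on binary data the majority label must be a parity function. Finally, we show that the original condition can be verified in quasi-polynomial time and is at least as hard as computing VC dimension, while its analogue for equal *numbers* of features is $\Sigma_2^p$-complete.

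## 1 Introduction

People who are subject to automated decisions care both about the quality of those decisions and about what they must disclose to obtain them. Consider an insurer that screens claims with a questionnaire. A claimant may object that she had to reveal more than others did, that one of her answers was not needed, or that her claim was assessed less reliably.

Rastegarpanah, Crovella and Gummadi [1] formalized these objections as *fair privacy*, *need-to-know* and *fair accuracy*. Their main theorem concerns optimal classifiers that use the same features for everyone. It says that the three properties can hold together exactly when some non-empty feature set predicts equally well for all individuals, and each of its proper subsets predicts strictly worse for each individual.

This leaves three questions, the first two of which are posed in [1]. *What happens when individuals may reveal different feature sets of equal cost? How far from optimal must a classifier be to satisfy all three properties? What do compatible datasets look like, and how hard are they to recognize?*

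**The price of compatibility.** We allow a classifier to fall short of optimal accuracy by $\varepsilon$, and we require that withholding features lowers its accuracy by more than $\delta$. The setting of [1] is $\varepsilon=\delta=0$. Our first contribution is a characterization for all $\varepsilon$, $\delta$ and privacy costs (Theorem 1). For a common feature set it reduces to three inequalities (Theorem 2), which give the necessary loss exactly.

**The structure of compatible data.** Our second contribution shows that when $\varepsilon\le\delta$, two of the three properties are already very restrictive (Theorem 3). On $n$ data points, a common feature set that satisfies need-to-know has at most $\log_2 n$ features. If features and labels are binary, changing any one answer must always reverse the most likely label.

**The cost of verification.** The verification algorithm of [1] takes exponential time in the worst case. Our third contribution is a quasi-polynomial algorithm, together with hardness results that separate the variants of the problem (Theorem 4).

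## 2 Related Work

The closest work is [1], whose model we adopt. We know of no later strengthening of its characterization.

**Data minimization.** This principle has been formalized for personalization [2], for black-box audits [3], and for individual disclosure at inference time [4]. These works do not characterize its compatibility with equal cost and equal accuracy.

**Incompatibility and leveling down.** Group fairness can conflict with non-trivial accuracy, with differential privacy [5] or without it [6]. Randomly degrading a predictor to meet an equality constraint is a standard technique [7, 8], criticized as leveling down in [9]. Our constructions use this technique, and we show that the loss they incur cannot be reduced.

**Minimal explanations.** Need-to-know for one individual resembles minimality of a probabilistic sufficient reason. Arenas et al. [10] show that such minimality cannot be tested by deleting one feature at a time, and that finding minimal reasons is hard for decision trees. Minimum-size explanations for nearest-neighbor classifiers give a $\Sigma_2^p$-complete problem [11]. Our problem differs in that every row of an explicit dataset must attain the same size and accuracy, neither of which is given.

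Bassan et al. [12] study globally necessary features of a Boolean model, which are those whose flip always changes its output. This is the counterpart of our parity statement for a noiseless function on the full cube. We allow noisy labels, and we derive the presence of the full cube.

**Combinatorial dimensions.** Our logarithmic bound uses the standard size bound for pseudo-cubes, which come from multiclass learning [13, 14]. Turning such a bound into a quasi-polynomial algorithm is familiar from VC dimension, whose decision problem is LOGNP-complete [15].

## 3 Formulation and Setting

A dataset $\mathcal D$ consists of $n$ rows $(\mathbf x,y)$ over a set $F$ of $d\ge1$ features, with labels in a set $\mathcal Y$ of size $m\ge2$. We write $\mathcal D_{\mathcal X}$ for its set of feature vectors. Repeated rows are allowed, although our hardness results do not use them. We call $\mathcal D$ *consistent* if rows with the same feature vector have the same label.

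### 3.1 Predictive Power of a Feature Set

For $S\subseteq F$, an *$S$-cell* is a maximal non-empty group of rows that agree on $S$. A *mode* of a cell $C$ is a most frequent label in it. Let $\Phi(C)$ and $\Psi(C)$ be the largest and smallest relative frequency in $C$ of a label from $\mathcal Y$. Thus
$$\Psi(C)\le 1/m\le\Phi(C).$$
We write $\Phi_S(\mathbf x)$ and $\Psi_S(\mathbf x)$ for these values on the $S$-cell of $\mathbf x$. The quantity $\Phi_S(\mathbf x)$ is the *predictive power* of [1]. Define
$$\mathrm{lo}(S)=\min_{\mathbf x}\Phi_S(\mathbf x),\qquad \mathrm{hi}(S)=\max_{\mathbf x}\Phi_S(\mathbf x),$$
and, for non-empty $S$,
$$\mathrm{hi}^-(S)=\max_{f\in S}\mathrm{hi}(S\setminus\{f\}),\qquad \mathrm{fl}(S)=\max_{\mathbf x,\ S'\subsetneq S}\Psi_{S'}(\mathbf x).$$
Note that $\mathrm{fl}(S)\le 1/m\le \mathrm{hi}^-(S)$.

**Lemma 1.** *Let $S'\subseteq S$, and let an $S'$-cell $C$ be the union of the $S$-cells $C_1,\dots,C_t$. Then*
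$$\Phi(C)\le\sum_j\frac{|C_j|}{|C|}\Phi(C_j),$$
*with equality if and only if $C_1,\dots,C_t$ have a common mode. In particular, $\mathrm{hi}(S')\le\mathrm{hi}(S)$.*

The proof is in Appendix A.1.

### 3.2 Near-Optimal Classifier

As in [1], a classifier sees the values of any subset $S$ of the features and outputs a label, possibly at random. Its accuracy $\mathrm{acc}_S(\mathbf x)$ is the probability that it is correct on a uniformly random row of the $S$-cell of $\mathbf x$. For $\varepsilon\ge0$, we call it *$\varepsilon$-optimal* if
$$\mathrm{acc}_S(\mathbf x)\ge\Phi_S(\mathbf x)-\varepsilon\qquad\text{for all } S\subseteq F,\ \mathbf x\in\mathcal D_{\mathcal X}.$$
The optimal classifiers of [1] are the $0$-optimal ones. Put
$$\Lambda_S(\mathbf x)=\max\{\Psi_S(\mathbf x),\ \Phi_S(\mathbf x)-\varepsilon\}.$$

**Lemma 2.** *An $\varepsilon$-optimal classifier satisfies $\Lambda_S(\mathbf x)\le\mathrm{acc}_S(\mathbf x)\le\Phi_S(\mathbf x)$. Conversely, any choice of one value in this interval for each $S$ and each $S$-cell is realized by an $\varepsilon$-optimal classifier.*

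The proof is in Appendix A.2.

## 4 Desired Properties

Each $\mathbf x\in\mathcal D_{\mathcal X}$ is classified using a set $S_{\mathbf x}\subseteq F$. Following [1], we exclude the trivial case in which all these sets are empty.

### 4.1 Output Property: Fair Prediction Accuracy

There is $\gamma\in(0,1]$ such that $\mathrm{acc}_{S_{\mathbf x}}(\mathbf x)=\gamma$ for all $\mathbf x$.

### 4.2 Input Property: Need to Know

For a margin $\delta\ge0$, we require
$$\mathrm{acc}_{S'}(\mathbf x)<\mathrm{acc}_{S_{\mathbf x}}(\mathbf x)-\delta\qquad\text{for all }\mathbf x\text{ and all }S'\subsetneq S_{\mathbf x}.$$
Margin $0$ gives the original definition.

### 4.3 Input Property: Fair Privacy

Features have non-negative costs, and $\mathbf c(S)$ denotes the total cost of $S$. We require $\mathbf c(S_{\mathbf x})$ to be the same for all $\mathbf x$. Two cases are singled out in [1].

- **Feature Count.** All costs equal $1$, so the sets $S_{\mathbf x}$ have a common size.
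- **Feature Match.** Different sets have different costs, so the sets $S_{\mathbf x}$ coincide.

We call $\mathcal D$ *$(\varepsilon,\delta)$-compatible* if some non-trivial $\varepsilon$-optimal classifier satisfies fair accuracy, fair privacy, and need-to-know with margin $\delta$.

## 5 The Trade-off

We first exhibit the threshold on a small example. We then characterize compatibility in general, and describe the structure it forces on the data.

### 5.1 Presenting the Threshold

If $\varepsilon\le\delta$, then $\varepsilon$-optimality and need-to-know give, for every $S'\subsetneq S_{\mathbf x}$,
$$\Phi_{S'}(\mathbf x)\le \mathrm{acc}_{S'}(\mathbf x)+\varepsilon<\mathrm{acc}_{S_{\mathbf x}}(\mathbf x)-\delta+\varepsilon\le\Phi_{S_{\mathbf x}}(\mathbf x).\tag{1}$$
Table 1 shows the dataset used in [1] to demonstrate incompatibility.

| | $f_1$ | $f_2$ | label | $\Phi_\emptyset$ | $\Phi_{\{f_1\}}$ | $\Phi_{\{f_2\}}$ | $\Phi_{\{f_1,f_2\}}$ |
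|---|---|---|---|---|---|---|---|
| $\mathbf x_1$ | 0 | 0 | − | 3/4 | 2/3 | 1 | 1 |
| $\mathbf x_2$ | 0 | 1 | − | 3/4 | 2/3 | 1 | 1 |
| $\mathbf x_3$ | 0 | 3 | + | 3/4 | 2/3 | 1/2 | 1 |
| $\mathbf x_4$ | 2 | 3 | − | 3/4 | 1 | 1/2 | 1 |

*Table 1: The example of [1] and its predictive powers.*

**Proposition 1.** *Under Feature Match and for $\delta<1/2$, this dataset is $(\varepsilon,\delta)$-compatible if and only if $\varepsilon>\delta$.*

**Proof.** Let $\varepsilon>\delta$. Use both features for everyone, with accuracy $1$. By Lemma 2, we may give each proper subset $S'$ the accuracy $\Lambda_{S'}(\mathbf x)\le\max\{1/2,1-\varepsilon\}<1-\delta$.

Let $\varepsilon\le\delta$. Then (1) fails for $\{f_1\}$ at $\mathbf x_1$, for $\{f_2\}$ at $\mathbf x_3$, and for $\{f_1,f_2\}$ at $\mathbf x_1$. $\square$

For comparison, the classifier given for this dataset in [1, Appendix B] has $\varepsilon=1/4$ and common accuracy $4/5$.

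### 5.2 Formal Specification

**Theorem 1.** *For any cost vector and any $\varepsilon,\delta\ge0$, a dataset is $(\varepsilon,\delta)$-compatible if and only if there are $\ell\ge0$ and $\gamma\in(0,1]$ such that every $\mathbf x\in\mathcal D_{\mathcal X}$ has a non-empty set $S$ with*
$$\mathbf c(S)=\ell,\qquad \Lambda_S(\mathbf x)\le\gamma\le\Phi_S(\mathbf x),\qquad \Lambda_{S'}(\mathbf x)<\gamma-\delta\ \text{ for all }S'\subsetneq S.\tag{2}$$

The proof is in Appendix A.3. Under Feature Match the condition simplifies, and predictive powers need only be compared with those of sets that are one feature smaller.

**Theorem 2.** *Under Feature Match, a dataset is $(\varepsilon,\delta)$-compatible if and only if some non-empty $S\subseteq F$ satisfies*
$$\mathrm{hi}(S)-\mathrm{lo}(S)\le\varepsilon,\qquad \mathrm{hi}^-(S)-\mathrm{lo}(S)<\varepsilon-\delta,\qquad \mathrm{fl}(S)<\mathrm{lo}(S)-\delta.\tag{3}$$
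*These are exactly the sets that can serve as the common feature set. The largest common accuracy attainable with such a set is $\mathrm{lo}(S)$.*

The proof is in Appendix A.4. The first inequality pays for equalizing accuracy, and the second pays for need-to-know. The third reflects that no classifier can have accuracy below $\Psi$.

Define the *price of compatibility* $\pi_\delta(\mathcal D)$ as the infimum of the $\varepsilon$ for which $\mathcal D$ is $(\varepsilon,\delta)$-compatible under Feature Match.

**Corollary 1.** *With $\min\emptyset=\infty$,*
$$\pi_\delta(\mathcal D)=\min_{\substack{S\neq\emptyset\\ \mathrm{fl}(S)<\mathrm{lo}(S)-\delta}}\Big(\max\{\mathrm{hi}(S),\ \mathrm{hi}^-(S)+\delta\}-\mathrm{lo}(S)\Big).$$
*For $\delta=0$, the minimized quantity is $\mathrm{hi}(S)-\mathrm{lo}(S)$. If $\mathcal D$ is consistent and $\delta<1-1/m$, then $\mathcal D$ is $(\varepsilon,\delta)$-compatible for every $\varepsilon>\delta$ and every cost vector, with common accuracy $1$.*

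**Proof.** The formula follows by solving (3) for $\varepsilon$. Lemma 1 gives $\mathrm{hi}^-(S)\le\mathrm{hi}(S)$, which yields the case $\delta=0$. For consistent data, $\mathrm{lo}(F)=\mathrm{hi}(F)=1$ and $\mathrm{fl}(F)\le1/m$, so $F$ satisfies (3). A common feature set gives fair privacy for any costs. $\square$

The case $\delta=0$ answers the question in [1] about the necessary loss of optimality, with loss measured over the same points and feature sets that appear in its definition of optimality. For consistent data the infimum is zero, although it need not be attained.

### 5.3 The Structure of Compatible Data

Call a non-empty set $S$ *alternating* if, for every $f\in S$ and every $(S\setminus\{f\})$-cell, the $S$-cells inside that cell have no common mode. Informally, whatever the other answers are, the answer to $f$ can still change the best prediction.

**Theorem 3.** *Let $S\subseteq F$ be non-empty.*

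1. *Suppose $\varepsilon\le\delta$, and an $\varepsilon$-optimal classifier uses $S$ for everyone and satisfies need-to-know with margin $\delta$. Then $S$ is alternating. Fair accuracy is not assumed.*
2. *If $S$ is alternating, there are at least $2^{|S|}$ $S$-cells. Hence $|S|\le\log_2n$.*
3. *Suppose the labels and the features in $S$ take values in $\{0,1\}$. Then $S$ is alternating if and only if every pattern $z\in\{0,1\}^S$ occurs and, for some fixed $b\in\{0,1\}$, the cell of $z$ has strict majority label $b+\sum_f z_f \bmod 2$.*

The proof is in Appendix A.5. In the setting of [1], this turns the original condition into an explicit description of the data.

**Corollary 2.** *Under Feature Match, an optimal non-trivial classifier with all three properties exists if and only if $\Phi_S$ is constant for some alternating $S$. For binary data, this means that all patterns on $S$ occur, and the label is the parity of $S$ or its complement, with the same error rate below $1/2$ in every cell.*

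**Proof.** Necessity follows from Theorem 3 and fair accuracy. Conversely, let $S$ be alternating with $\Phi_S\equiv\gamma$. The inequality of Lemma 1 is strict on each $(S\setminus\{f\})$-cell. Hence $\mathrm{fl}(S)\le\mathrm{hi}^-(S)<\gamma$, and (3) holds with $\varepsilon=\delta=0$. $\square$

Corollary 1 and Theorem 3 also extend Proposition 1. For $\delta<1-1/m$, *every* consistent dataset without an alternating set is compatible under Feature Match exactly when $\varepsilon>\delta$.

## 6 The Trade-off in a Given Dataset

### 6.1 A Verification Algorithm

Say that $S$ *splits* if, for each $f\in S$, every $(S\setminus\{f\})$-cell contains at least two $S$-cells. Alternating sets split. Appendix A.5 shows that subsets of splitting sets split, and that splitting sets have at most $\log_2n$ elements. We can therefore restrict the search to splitting sets.

> **Algorithm 1** (Feature Match, $\varepsilon\le\delta$)
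>
> 1. Start with a queue containing $\emptyset$.
> 2. While the queue is non-empty, remove a set $S$. For each feature $f$ that comes after all features of $S$, let $T=S\cup\{f\}$. If $T$ splits:
>    - return "compatible" if $T$ satisfies (3);
>    - otherwise add $T$ to the queue.
> 3. Return "incompatible".

The saving over the algorithm of [1] can be exponential. Take four rows indexed by bits $a,b$, with $d-1$ features equal to $a$, one feature equal to $b$, and label $a\oplus b$. That algorithm generates every subset of the first $d-1$ features. Algorithm 1 never queues a set with more than two elements.

### 6.2 The Complexity of Verification

In VC DIMENSION, we are given a family $\mathcal A$ of subsets of a finite set $U$ and an integer $k$. The question is whether some $k$ elements are *shattered*, meaning that all $2^k$ membership patterns on them occur in $\mathcal A$. This problem is LOGNP-complete [15].

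**Theorem 4.** *Fix rational $\varepsilon,\delta\ge0$, and consider deciding whether a dataset of encoding length $N$ is $(\varepsilon,\delta)$-compatible.*

1. *Under Feature Match with $\varepsilon\le\delta$, Algorithm 1 solves the problem in time $(d+1)^{\log_2n}N^{O(1)}$. The problem is in NP, with certificates of $O(\log^2N)$ bits.*
2. *Under Feature Match with $\varepsilon=\delta<1/2$, VC DIMENSION reduces to it in polynomial time. This holds for binary features, binary labels and distinct feature vectors.*
3. *Under Feature Match with $\delta<\varepsilon<1/2$, it is NP-hard. This holds for binary labels, even if only one pair of rows shares a feature vector.*
4. *Under Feature Count with $\varepsilon=\delta=0$, it is $\Sigma_2^p$-complete. This holds for binary labels and distinct feature vectors.*

The proof is in Appendix A.6. By part 2, a polynomial-time test for the condition of [1] would give a polynomial-time algorithm for VC dimension. By part 4, compatibility under Feature Count has no polynomial-time checkable certificates unless $\mathrm{NP}=\Sigma_2^p$. So Theorem 1 is unlikely to admit, for general costs, a simplification like Corollary 2.

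The proof of part 3 also shows that, for every constant $\eta>0$, it is NP-hard to distinguish $\pi_0=0$ from $\pi_0>1/2-\eta$. This gap is the largest possible for binary labels, where a finite $\pi_0$ is at most $1/2$.

## 7 Discussion and Concluding Remarks

We have characterized compatibility for all privacy costs, tolerances and margins, and determined its exact price under Feature Match.

The results also identify a weakness in the definition of need-to-know. When $\varepsilon>\delta$, a system can justify collecting every feature by performing slightly worse on subsets that it never uses. An auditor could prevent this by comparing the system with the *best possible* accuracy on each subset. That comparison implies $\Phi_{S'}(\mathbf x)<\Phi_S(\mathbf x)$ for all $\mathbf x$ and $S'\subsetneq S$, which is all that the proof of Theorem 3 uses. A common questionnaire would then have to be alternating, however suboptimal the classifier is allowed to be.

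Three questions remain. First, parts 1 and 2 of Theorem 4 do not establish completeness for a single class, and we prove no hardness for $\varepsilon<\delta$. Second, parts 3 and 4 use feature domains that grow with the input, and we do not know whether binary features suffice. Third, our formula for the price relies on randomization, and the price for deterministic classifiers may be larger.

## References

[1] B. Rastegarpanah, M. Crovella, K. P. Gummadi. Fair inputs and fair outputs: The incompatibility of fairness in privacy and accuracy. *UMAP Adjunct*, 2020. arXiv:2005.09209.

[2] A. J. Biega, P. Potash, H. Daumé III, F. Diaz, M. Finck. Operationalizing the legal principle of data minimization for personalization. *SIGIR*, 2020.

[3] B. Rastegarpanah, K. P. Gummadi, M. Crovella. Auditing black-box prediction models for data minimization compliance. *NeurIPS*, 2021.

[4] C. Tran, F. Fioretto. Data minimization at inference time. arXiv:2305.17593, 2023.

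[5] R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. *UMAP Adjunct*, 2019.

[6] C. Pinzón, C. Palamidessi, P. Piantanida, F. Valencia. On the impossibility of non-trivial accuracy under fairness constraints. arXiv:2107.06944, 2021.

[7] M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

[8] G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, K. Q. Weinberger. On fairness and calibration. *NeurIPS*, 2017.

[9] B. Mittelstadt, S. Wachter, C. Russell. The unfairness of fair machine learning: Levelling down and strict egalitarianism by default. arXiv:2302.02404, 2023.

[10] M. Arenas, P. Barceló, M. Romero, B. Subercaseaux. On computing probabilistic explanations for decision trees. arXiv:2207.12213, 2022.

[11] P. Barceló et al. Explaining k-nearest neighbors: Abductive and counterfactual explanations. arXiv:2501.06078, 2025.

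[12] S. Bassan, G. Amir, G. Katz. Local vs. global interpretability: A computational complexity perspective. *ICML*, 2024. arXiv:2406.02981.

[13] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. *COLT*, 2014.

[14] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. *FOCS*, 2022.

[15] C. H. Papadimitriou, M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *J. Comput. Syst. Sci.* 53, 1996.

[16] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoret. Comput. Sci.* 3, 1976.

## A Proofs

### A.1 Lemma 1

Let $p_j(y)$ be the relative frequency of $y$ in $C_j$, and let $w_j=|C_j|/|C|>0$. Then $\Phi(C)=\max_y\sum_jw_jp_j(y)$. For each $y$, the sum is at most $\sum_jw_j\Phi(C_j)$, with equality exactly when $y$ is a mode of every $C_j$. The last claim holds because this weighted average is at most $\mathrm{hi}(S)$. $\square$

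### A.2 Lemma 2

On the dataset, a classifier amounts to a separate choice of an output distribution $q$ for each $S$ and each $S$-cell. If the cell has label frequencies $p$, the accuracy is $\sum_yq(y)p(y)$. As $q$ varies, this takes exactly the values in $[\min_yp(y),\max_yp(y)]=[\Psi,\Phi]$. The only further restriction imposed by $\varepsilon$-optimality is the lower bound $\Phi-\varepsilon$. $\square$

### A.3 Theorem 1

Suppose a classifier witnesses compatibility, with common cost $\ell$ and common accuracy $\gamma$. Some individual uses a non-empty set, so need-to-know makes the accuracy on the unique $\emptyset$-cell smaller than $\gamma$. By fair accuracy, no individual uses $\emptyset$. Lemma 2 now shows that each $S_{\mathbf x}$ satisfies (2).

Conversely, fix $\ell$ and $\gamma$ as in the statement. For each $\mathbf x$, let $S_{\mathbf x}$ be inclusion-minimal among the non-empty sets satisfying (2). Call a pair $(S,C)$ *used* if, for some $\mathbf x$, we have $S=S_{\mathbf x}$ and $C$ is the $S$-cell of $\mathbf x$. By Lemma 2, there is an $\varepsilon$-optimal classifier with accuracy $\gamma$ on used pairs and accuracy $\Lambda$ on all other pairs. It satisfies fair privacy and fair accuracy.

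Let $S'\subsetneq S_{\mathbf x}$, and suppose that $S'$ and the $S'$-cell of $\mathbf x$ form a used pair. Then $S'=S_{\mathbf x'}$ for some $\mathbf x'$ that agrees with $\mathbf x$ on $S'$. These two points share their $T$-cell for every $T\subseteq S'$, so $S'$ satisfies (2) for $\mathbf x$ too. This contradicts minimality. Hence $\mathrm{acc}_{S'}(\mathbf x)=\Lambda_{S'}(\mathbf x)<\gamma-\delta$. $\square$

### A.4 Theorem 2

Under Feature Match, $\ell$ determines $S$. By the preceding proof, a non-empty $S$ can be used with common accuracy $\gamma\in(0,1]$ if and only if
$$\max_{\mathbf x}\Lambda_S(\mathbf x)\le\gamma\le\mathrm{lo}(S)\qquad\text{and}\qquad\max_{\mathbf x,\ S'\subsetneq S}\Lambda_{S'}(\mathbf x)<\gamma-\delta.$$
If any $\gamma$ works, then so does $\gamma=\mathrm{lo}(S)>0$, so we fix this value.

Since $\Psi_S(\mathbf x)\le1/m\le\mathrm{lo}(S)$, the first condition becomes $\mathrm{hi}(S)-\varepsilon\le\mathrm{lo}(S)$.

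Every proper subset of $S$ lies in some $S\setminus\{f\}$, so Lemma 1 gives $\max_{S'\subsetneq S}\mathrm{hi}(S')=\mathrm{hi}^-(S)$. The second condition therefore becomes
$$\max\{\mathrm{fl}(S),\ \mathrm{hi}^-(S)-\varepsilon\}<\mathrm{lo}(S)-\delta.$$
Together these are (3). $\square$

### A.5 Theorem 3

**Part 1.** Suppose that the $S$-cells inside some $(S\setminus\{f\})$-cell have a common mode. Choose $\mathbf x$ in one of these $S$-cells with the smallest predictive power. The equality case of Lemma 1 gives $\Phi_{S\setminus\{f\}}(\mathbf x)\ge\Phi_S(\mathbf x)$, contradicting (1).

**Part 2.** A single cell has a mode, so an alternating set splits. Splitting means that for each row and each $f\in S$, some other row differs from it on $f$ and agrees with it on $S\setminus\{f\}$. This property passes to subsets of $S$.

We show by induction on $|S|$ that any non-empty collection of rows with this property exhibits at least $2^{|S|}$ patterns on $S$. The case $S=\emptyset$ is immediate. Otherwise, fix $f\in S$, which takes at least two values. The rows with any one of these values have the property for $S\setminus\{f\}$, because the row supplied for a feature $g\ne f$ keeps the value of $f$. Each value thus contributes at least $2^{|S|-1}$ patterns.

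**Part 3.** Let $S$ be alternating. Each $(S\setminus\{f\})$-cell contains exactly two $S$-cells, and their sets of modes are disjoint. As there are two labels, these cells have opposite strict majorities. So the set of occurring patterns is closed under flipping any coordinate, and every flip reverses the majority. All patterns therefore occur, and the majority is the stated parity, with $b$ the majority at the zero pattern. The converse is immediate from the definition. $\square$

### A.6 Theorem 4

#### Part 1: The algorithm

By Theorems 2 and 3, any set satisfying (3) is alternating, so it and all its subsets split. Algorithm 1 therefore reaches it through its initial segments, unless it finds another valid set first. This proves correctness.

Each queued set has at most $\log_2n$ elements, so at most $(d+1)^{\log_2n}$ sets are queued. Each has at most $d$ extensions, and splitting can be tested in polynomial time. A splitting set has at most $n$ subsets, so (3) can also be tested in polynomial time. A valid set serves as the certificate. $\square$

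#### Part 2: Reduction from VC DIMENSION

Let $(U,\mathcal A,k)$ be an instance with $k\ge1$. We may assume $2^k\le|\mathcal A|$, since otherwise the answer is no.

**Features.** There are $K=2k+3$ blocks of binary features. Each of the first $2k$ blocks has one feature for each $v\in U$. Each of the last three blocks consists of a single feature, called a *guard*. One further feature $\sigma$ belongs to no block.

**Rows.** Call $z\in\{0,1\}^K$ *reserved* if $z=(w,w,0,0,0)$ for some $w\in\{0,1\}^k$. Reserved points have even parity. A *base row for $z$* has value $z_j$ on all features of block $j$. The dataset contains:

- for each odd $z$, one base row with $\sigma=0$ and label $1$;
- for each even unreserved $z$, two base rows with label $0$, one for each value of $\sigma$;
- for each $A\in\mathcal A$, a *set row* with label $0$. It has value $\mathbf 1[v\in A]$ on every feature associated with $v$, and $0$ on the guards and on $\sigma$.

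Since $2^K\le8|\mathcal A|^2$, the construction is polynomial. A set row could coincide with a base row only for a reserved $z$, so all feature vectors are distinct.

**A shattered set gives compatibility.** Suppose $v_1,\dots,v_k$ are shattered. Let $S$ contain the guards and, for each $i\le k$, the feature for $v_i$ in blocks $i$ and $k+i$. On $S$, the base rows realize all unreserved patterns, and the set rows realize exactly the reserved ones. Each row is labeled by the parity of its pattern. Thus $\mathrm{lo}(S)=\mathrm{hi}(S)=1$, $\mathrm{hi}^-(S)<1$, and $\mathrm{fl}(S)\le1/2<1-\delta$. So (3) holds.

**Compatibility gives a shattered set.** Let $S$ be the common feature set. By Theorem 3, every pattern on $S$ occurs and the strict majorities form a parity. In particular:

$(\ast)$ Whenever the values of fewer than $|S|$ features of $S$ are fixed, some $S$-cell with those values has strict majority $1$.

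First, $\sigma\notin S$. Rows with $\sigma=1$ all have label $0$, so $\sigma\in S$ would force $S=\{\sigma\}$ by $(\ast)$. But the cell $\sigma=0$ has $2^{K-1}$ rows of label $1$, and $2^{K-1}-2^k+|\mathcal A|\ge2^{K-1}$ rows of label $0$. Neither cell would have strict majority $1$.

Second, $S$ contains at least two guards. Otherwise it omits two of them. Group the points of $\{0,1\}^K$ into quadruples that agree outside these two coordinates. Each quadruple has two odd points and at least one even unreserved point. Its base rows lie in a single $S$-cell, and they comprise two rows of label $1$ and at least two of label $0$. All set rows have label $0$. So no cell has strict majority $1$, contradicting $(\ast)$.

Third, $S$ meets every block. Suppose it misses block $j$, and let $g\in S$ be a guard. In a cell with $g=1$, each row of label $1$ is the base row of an odd point. Flipping coordinate $j$ gives an even point, which is unreserved because $g=1$, and whose base rows lie in the same cell. This map is injective, so no cell with $g=1$ has strict majority $1$. Since $|S|\ge2$, this contradicts $(\ast)$.

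Now choose one feature of $S$ from each block, and let $v_1,\dots,v_k$ be the elements chosen in the first $k$ blocks. Every pattern occurs on these $K$ features. A reserved pattern $(w,w,0,0,0)$ can come only from a set row. Hence for every $w$ there is $A\in\mathcal A$ with $\mathbf 1[v_i\in A]=w_i$ for all $i$. The $v_i$ are therefore distinct and shattered. $\square$

#### Part 3: Reduction from 3-SAT

Choose an integer $t$ such that $\gamma=t/(t+1)>1/2+\varepsilon$. Given a formula, create one feature for each literal. The rows are divided into groups. The value of a literal feature is a pair consisting of the name of the row's group and a bit, which is $0$ unless stated otherwise. The groups are as follows.

- An *anchor group* has $t$ positive rows and one negative row.
- Each *clause group* has $t$ positive rows and one negative row with all bits $0$. It also has one positive row and $t$ negative rows with bit $1$ on the literals of the clause.
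- Each *variable group* uses the bits of the two literals of that variable. Patterns $00$ and $11$ each have one positive and one negative row. Patterns $01$ and $10$ each have $t-1$ positive rows.

Finally, add a serial-number feature. Its values are distinct, except that one positive anchor row shares its number with the negative anchor row.

If $S$ contains the serial number, then $\mathrm{hi}(S)=1$ and $\mathrm{lo}(S)=1/2$, so (3) fails.

Otherwise, a non-empty $S$ is a set of literals, and it separates the groups. The anchor has predictive power $\gamma$. A clause group has predictive power $\gamma$ throughout if $S$ meets the clause, and $1/2$ if it does not. A variable group has predictive power $\gamma$ throughout if $S$ contains at most one of its literals, and has a cell of predictive power $1/2$ if $S$ contains both.

If the formula is unsatisfiable, every such $S$ misses a clause or contains opposite literals. Then $\mathrm{hi}(S)-\mathrm{lo}(S)\ge\gamma-1/2>\varepsilon$, and (3) fails.

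If the formula is satisfiable, let $S$ be the set of true literals of a satisfying assignment. Then $\mathrm{hi}^-(S)\le\mathrm{hi}(S)=\mathrm{lo}(S)=\gamma$ and $\mathrm{fl}(S)\le1/2<\gamma-\delta$, so (3) holds.

By Corollary 1, $\pi_0>\varepsilon$ in the first case and $\pi_0=0$ in the second. $\square$

#### Part 4: Feature Count

Say that $S$ is *$\gamma$-minimal for $\mathbf x$* if $\Phi_S(\mathbf x)=\gamma$ and $\Phi_{S'}(\mathbf x)<\gamma$ for all $S'\subsetneq S$. By Theorem 1, compatibility means that, for some $j\ge1$ and some $\gamma$, every row has a $\gamma$-minimal set of size $j$. We can guess these sets and check their subsets universally, so the problem is in $\Sigma_2^p$.

For hardness, let $\psi(a,b)$ be a 3-CNF formula in variables $a_1,\dots,a_p,b_1,\dots,b_q$, with $p,q\ge1$. Deciding whether $\exists a\,\forall b\,\neg\psi(a,b)$ is $\Sigma_2^p$-complete [16]. Put $k=p+2q$. We encode this question in one row $\mathbf x^*$, and arrange for the other rows to force $j=k$ and $\gamma=2/3$.

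**Step 1: A polynomial for the formula.** Let $L$ be the set of all $2p+2q$ literals. For $T\subseteq L$ and $\lambda\in L$, write $u_\lambda=\mathbf 1[\lambda\notin T]$. Define
$$h_1=\sum_{i=1}^p(u_{a_i}+u_{\bar a_i}-1)^2,\qquad h_2=\sum_{i=1}^q(u_{b_i}+u_{\bar b_i}),$$
$$h_3=\sum_{i=1}^q(u_{b_i}+u_{\bar b_i}-1)^2+\sum_{\text{clauses }Q}\ \prod_{\lambda\in Q}u_\lambda,\qquad h=h_1+h_2h_3\ge0.$$
Then $h(T)=0$ exactly when $T$ contains precisely one literal of each $a_i$ and one of the following holds:

- (I) $T$ contains all the $b$-literals, so that $|T|=k$;
- (II) $T$ contains precisely one literal of each $b_i$ and satisfies $\psi$, so that $|T|=p+q<k$.

A set of kind (I) properly contains another zero of $h$ exactly when its assignment to $a$ extends to a satisfying assignment. Therefore
$$\exists a\,\forall b\,\neg\psi\iff\exists T:\ |T|=k,\ h(T)=0,\text{ and } h(T')>0\text{ for all }T'\subsetneq T.\tag{4}$$
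Expand $h$ multilinearly as
$$h(T)=\sum_{M\subseteq L}\alpha_M\,\mathbf 1[M\cap T=\emptyset].$$
Only sets with $|M|\le4$ occur. The coefficients are integers, and $\sum_M|\alpha_M|$ is polynomial in the size of $\psi$.

**Step 2: Core rows.** Use $L$ as a set of features. A row *of type $M$* has value $1$ on $M$ and $0$ on $L\setminus M$. The core rows are:

- a positive row $\mathbf x^*$, one more positive row, and one negative row, all of type $\emptyset$;
- $|\alpha_M|$ positive rows of type $M$ whenever $\alpha_M<0$;
- $\alpha_M$ positive and $\alpha_M$ negative rows of type $M$ whenever $\alpha_M>0$.

Let $n_+(T)$ and $n_-(T)$ count the positive and negative core rows that agree with $\mathbf x^*$ on $T$. By construction, $n_+(T)>n_-(T)$ and $n_+(T)-2n_-(T)=-h(T)$. No row added below agrees with $\mathbf x^*$ on any feature of $L$. Hence, for non-empty $T\subseteq L$,
$$\Phi_T(\mathbf x^*)\le2/3,\quad\text{with equality if and only if }h(T)=0.\tag{5}$$

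**Step 3: Fixing the size and the accuracy.** Let $r$ be the number of core rows plus $k+2$. Add *padding rows* to form two groups.

- $G_1$ contains all core rows except $\mathbf x^*$, and has $2r$ positive and $r$ negative rows in total.
- $G_2$ contains only padding rows, $2r$ positive and $4r$ negative.

Each group has at least $k+2$ padding rows of each label.

Add two disjoint sets $E_1,E_2$ of $k$ new features each. A value is *private* if no other row has that value on the same feature. For $s=1,2$, fill in $E_s$ as follows.

- Every row of $G_s$ has value $0$ throughout $E_s$.
- Choose $k$ padding rows of $G_{3-s}$ whose label is the minority label of $G_s$. The $i$-th of these has value $0$ on all features of $E_s$ except the $i$-th.
- The row $\mathbf x^*$ and one further negative padding row of $G_{3-s}$ have a special value $\star$ throughout $E_s$.

Every entry not yet specified is private, including the entries of padding rows on $L$. Each row other than $\mathbf x^*$ has a private value on $L$ or on $E_2$, so all feature vectors are distinct. The construction has polynomial size.

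We record three facts. First,
$$\Phi_\emptyset=\frac{5r}{9r+1}<\frac23.\tag{6}$$
Second, let $\mathbf x\in G_s$, and let $T\subseteq E_s$ have size $j\ge1$. The $T$-cell of $\mathbf x$ consists of $G_s$ and $k-j$ further rows with the minority label of $G_s$. Since $k\le r$,
$$\Phi_T(\mathbf x)=\frac{2sr}{3sr+k-j}.\tag{7}$$
Third, if $T$ meets $E_1\cup E_2$, then the $T$-cell of $\mathbf x^*$ has at most two rows. So
$$\Phi_T(\mathbf x^*)\in\{1/2,1\},\quad\text{with value }1/2\text{ when }|T|=1.\tag{8}$$

**Step 4: Correctness.** Suppose the quantified formula is true, and take $T$ from (4). By (5) and (6), $T$ is $\frac23$-minimal for $\mathbf x^*$. By (6) and (7), $E_s$ is $\frac23$-minimal for every row of $G_s$. All these sets have size $k$, so the dataset is compatible.

Conversely, suppose that every row has a $\gamma$-minimal set of size $j\ge1$. By (5) and (8), no single feature has predictive power $1$ for $\mathbf x^*$. Hence $(j,\gamma)\ne(1,1)$.

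For $s=1,2$, choose a padding row $\mathbf z_s\in G_s$ that was not selected when filling in $E_{3-s}$. All its values outside $E_s$ are private. If its set contained a feature outside $E_s$, that feature alone would have predictive power $1$, and minimality would force $(j,\gamma)=(1,1)$. So its set lies in $E_s$, and (7) gives
$$\frac{2r}{3r+k-j}=\gamma=\frac{4r}{6r+k-j}.$$
It follows that $j=k$ and $\gamma=2/3$.

By (8), the set $T$ of $\mathbf x^*$ lies in $L$. By (5), $h(T)=0$, and $h(T')>0$ for every non-empty $T'\subsetneq T$. Also $h(\emptyset)\ge p>0$. By (4), the quantified formula is true. $\square$
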